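# How Much Can Unlearning Incentivize Learning? A Three-Halves Law under Exact Forgetting

Claude

*Autonomous unpublished manuscript*

## Abstract

A platform that supports unlearning can train on many users, keep a few, and compensate only those few for privacy loss. We determine how much this can save when users are i.i.d. and forgetting is *exact*, meaning that nothing the platform keeps, including the list of who left, leaks the data of departed users. For every learning task and any fixed error, a platform that retains $k$ users on average can be imitated by one that recruits $O(k^{3/2})$ users and never unlearns. For some tasks, $\Omega(k^{3/2}/\sqrt{\log k})$ recruits are necessary. If the population is known in advance, the worst case is $\Theta(k\log k)$ instead. These results yield bounds on the incentive effect of unlearning that do not depend on risk aversion or privacy sensitivity. If users are independent but not identically distributed, no bound in terms of $k$ exists.

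## Keywords

Machine Unlearning, Contract Design, Sample Complexity

# 1 Introduction

## 1.1 Background

The right to be forgotten lets a user withdraw her data after a model has been trained. The paper *Unlearning Incentivizes Learning under Privacy Risk* [1] argues that this right can benefit the platform as well. In its model, a user trains, observes her privacy leakage, and then decides whether to unlearn. The optimal contract retains her only when her data are worth their privacy cost, so the platform can look before it buys.

That analysis treats each user separately and assumes that unlearning reduces her leakage to zero. However, if a user leaves exactly when her data fall in some region, her departure reveals that they do. The value of a model also depends jointly on the users who remain. We ask what unlearning is worth once both facts are taken into account.

## 1.2 Challenges

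Suppose that the platform's final state must leak nothing about those who left. Then whether a user stays is independent of her own data, and the single-user option value in [1] disappears. With many users, the platform can still select *groups* in ways that no sequential recruiting rule can reproduce. This leads to three questions.

QUESTION 1. *Can a platform that forgets exactly learn more from the users it retains than from a random sample of the same size, and how much more?*

QUESTION 2. *If the population is already known, how much can it gain by choosing whom to retain?*

QUESTION 3. *How large can the resulting saving in compensation be?*

An upper bound must cover every pattern of offers and unlearning requests, with any number of initial recruits. A lower bound needs a data-dependent selection rule that leaks nothing about departed users on any input.

## 1.3 Main Work and Contributions

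Below, $k$ is the expected number of retained users and the permitted error is a fixed small constant. Users are i.i.d. and forgetting is exact unless stated otherwise.

- **A three-halves law for learning.** Retaining $k$ users is never worth more than $O(k^{3/2})$ ordinary recruits (Theorem 1). The exponent is optimal (Theorem 2).
- **A logarithmic law for selection.** For a known population, the worst-case worth is $\Theta(k\log k)$ recruits (Theorems 3 and 4). The upper bound extends to approximate forgetting, with each departed user counted in proportion to her residual exposure.
- **The incentive effect.** For a known population and a common hidden effort, unlearning lowers total compensation by a factor of at most $O(\log k)$. For an unknown population, with verifiable effort and fixed mean leakage, the factor is $O(\sqrt k)$. With costless training, both bounds are attained, the second up to $\sqrt{\log k}$ (Corollary 1).
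- **Heterogeneous users.** Without identical distributions, five retained users can be worth arbitrarily many recruits (Theorem 5).

# 2 Related Work

Machine unlearning originates in [2]. Its incentives have been studied through games of data revocation [3] and through moral hazard [1]. Other work studies adaptive deletion requests [4] and the harm that deletions cause to remaining users [5].

The closest learning-theoretic work is by Livni, Moran, Nissim and Pabbaraju [6]. They show that if the selected indices are $(\varepsilon,0)$-differentially private, selection changes the expected frequency of a fixed event by a factor of at most $\mathrm e^{\varepsilon}$. We control the joint law of all retained data, and we require no privacy for retained users.

A retained set that satisfies exact forgetting is a *local set* in the sense of Köhler-Schindler and Steif [7], who compare local sets with decision trees for Boolean functions. For Boolean functions under product distributions, the related partition bound is quadratically tight up to logarithms [8]. These works concern queries to an input with a known distribution. To our knowledge, the sample complexity of learning from local sets has not been determined before.

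Several of our tools are borrowed. Lemma 4 is a Poisson form of the spread lemma [9, 10]. Its proof combines the posterior resampling of Mossel, Niles-Weed, Sun and Zadik [11] with an entropy estimate in the spirit of Rao [12]. Theorem 2 uses Paninski's perturbations [13], the pigeonhole labeling of Hodkinson and Otto [14], and Motzkin–Straus symmetrization [15].

# 3 Model and Preliminary

## 3.1 Federated Learning Setting

A state $\theta$ is drawn from a common prior on a finite set, and nobody observes it. It determines a *population* $\mu_\theta$ on a finite set $\mathcal X$. Users hold i.i.d. *updates* $X_i\sim\mu_\theta$. An update includes all private information that the user hands over. The population is *known* if there is only one state.

**The unlearning-enabled platform** recruits $n$ users and receives their updates. Any process of offers, requests and retraining may follow. It ends in a *record* $W$ from a finite set. The record specifies the retained set $S\subseteq[n]$, the updates $X_S$, a model, and anything else the platform keeps. We write $K(w\mid x)$ for the probability of record $w$ on input $x\in\mathcal X^n$, and $P_\nu$ for the law of $W$ under population $\nu$.

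DEFINITION 1. *For $i\notin S(w)$, the exposure $\xi_i(w)$ is the least $\xi\in[0,1]$ such that*
$$K(w\mid x')\ge(1-\xi)K(w\mid x)$$
*whenever $x$ and $x'$ differ only in coordinate $i$. Retained users have exposure $1$, and the total exposure is $\Xi(w)=\sum_i\xi_i(w)$. The platform forgets exactly if every departed user has exposure $0$.*

For a known population with full support, exact forgetting says that the departed users' updates, given $W$, still follow their prior. This is the zero-leakage assumption of [1], applied to the whole record. Retraining on the remaining data does not by itself guarantee it. If the record is $\varepsilon$-differentially private for departed users, then $\Xi\le|S|+\varepsilon n$.

The *outcome* consists of the model and the *bag*, or multiset, of retained updates. Revenue is any function of the state and the outcome with values in $[0,1]$. It can represent accuracy, or the commercial value of holding real users' data.

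**The unlearning-disabled platform** recruits users one at a time and may stop adaptively. Its outcome consists of a model and a sub-bag of its recruits' updates.

DEFINITION 2. *A disabled platform imitates an enabled platform within $\eta$ under $\mu$ if their outcome laws under $\mu$ are within total variation distance $\eta$.*

Such an imitation loses at most $\eta$ in expected revenue.

## 3.2 Principal-Agent Model

As in [1], a user chooses an effort $e$ at cost $c(e)\ge0$, which affects the law of her update. She has privacy sensitivity $p>0$ and a strictly increasing concave utility $u$. If her update is kept, she bears leakage $R(X_i)\ge0$. She receives a payment $t_i\ge0$, which may be contingent and randomized. Her payoff is
$$\pi_i=t_i-pR(X_i)\mathbf 1\{i\in S\},$$
and she participates if $\mathbb E u(\pi_i)-c(e)\ge u(0)$. On a disabled platform, every recruit bears her leakage.

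Fix an enabled equilibrium in which all users exert the same effort, and let $\mathrm{Pay}_E>0$ be its expected total payment. Let $\mathrm{Pay}_D(\eta)$ be the infimum of expected total payments over disabled contracts that induce this effort and lose at most $\eta$ in expected revenue.

DEFINITION 3. *The incentive effect is* $\mathrm{IE}(\eta)=(\mathrm{Pay}_D(\eta)-\mathrm{Pay}_E)/\mathrm{Pay}_E$.

The ratio in [1] compares flat payments that secure participation. Ours compares unrestricted contracts at nearly equal revenue.

# 4 The Value of Unlearning

All proofs are in Appendix A.

## 4.1 Learning an Unknown Population

**Theorem 1.** *Suppose that users are i.i.d. and the enabled platform forgets exactly. For all integers $\ell\ge1$ and $M\ge2\ell^{3/2}$, a single disabled platform with $M$ recruits imitates it under every population $\mu$ within*
$$\sqrt{P_\mu(|S|>\ell)+3\ell^3/M^2}.$$
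*In particular, for $k\ge1$ and $\eta\in(0,1)$, $O(k^{3/2}/\eta^4)$ recruits imitate it within $\eta$ under every $\mu$ with $\mathbb E_\mu|S|\le k$.*

The bound does not depend on $n$, on the size of an update, or on the task.

**Theorem 2.** *For every sufficiently large even $k$, there is a task with i.i.d. users, and with a $0/1$ revenue determined by the state and the model, such that:*

- *An enabled platform with $k^2$ recruits forgets exactly and, in every state, has $\mathbb E|S|\le k+1$ and expected revenue at least $0.99$.*
- *Every disabled platform with expected revenue at least $2/3$ recruits $\Omega(k^{3/2}/\sqrt{\log k})$ users in expectation.*

In this task, each update has many features with $k$ possible values. Some features are uniform and the others are slightly biased. The platform must name a uniform one. It keeps $k$ users who take all $k$ values on some feature, and names that feature.

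Such groups are much more common on uniform features. Their total number over all features is nearly constant, so each group can be selected with one fixed probability. That probability does not depend on the departed users, which makes forgetting exact. With the leftover probability, at most $k^{-2}$, the platform keeps everyone. Some fallback of this kind is necessary.

**Observation 1.** *If users are i.i.d., forgetting is exact, and $|S|\le k$ on every input, then $k$ recruits imitate the platform with no error.*

## 4.2 Selecting from a Known Population

**Theorem 3.** *Suppose that users are i.i.d. from a known population $\mu$. Let $B\ge1$ and $\eta\in(0,1)$. Every enabled platform, whether or not it forgets exactly, is imitated within $P_\mu(\Xi>B)+\eta$ by a disabled platform with*
$$M=\big\lceil 22B\lceil\log_2(2B/\eta)\rceil\big\rceil$$
*recruits.*

The logarithm cannot be removed, even under exact forgetting.

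**Theorem 4.** *For every sufficiently large even $k$, there are a known population and a monotone $0/1$ revenue on bags such that:*

- *An enabled platform forgets exactly, has $\mathbb E|S|\le k+1$, and has expected revenue at least $1-k^{-2}$.*
- *Every disabled platform with expected revenue at least $2/3$ recruits $\Omega(k\log k)$ users in expectation.*

## 4.3 The Incentive Effect of Unlearning

**Corollary 1.** *Suppose that users are i.i.d., forgetting is exact, $k=\mathbb E|S|\ge2$, and $\eta\in(0,1)$.*

- *If the population is known, then $\mathrm{IE}(\eta)=O(\eta^{-1}\log(k/\eta))$, even when effort is hidden.*
- *If the population is unknown, effort is verifiable, and mean leakage is the same in every state, then $\mathrm{IE}(\eta)=O(\eta^{-4}\sqrt k)$.*

*The constants are absolute. For $\eta\le0.3$ and costless training, there are instances with arbitrarily large $k$ whose incentive effects are $\Omega(\log k)$ and $\Omega(\sqrt{k/\log k})$, respectively.*

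## 4.4 Heterogeneous Users

**Theorem 5.** *For every sufficiently large integer $q$, there are independent users with known, distinct distributions and a $0/1$ revenue such that:*

- *An enabled platform forgets exactly, has $\mathbb E|S|\le5$, and has expected revenue at least $1-q^{-2}$.*
- *Every disabled platform with expected revenue at least $1/2$ recruits at least $q^{1/4}/3$ users in expectation, even if it chooses adaptively whom to recruit.*

# 5 Conclusion

For i.i.d. users, exact forgetting can reduce polynomially the number of people who must give up their privacy for a model to be learned. The optimal exponent is $3/2$. Once the population is known, the gain is at most logarithmic.

Our lower bounds use specially designed tasks, and the updates in Theorem 2 are exponentially long. The saving in these tasks comes from privacy compensation, since the enabled platform has more users train. Our imitations need not be computationally efficient. It remains open whether the factor $\sqrt{\log k}$ can be removed and which practical tasks admit a polynomial gain.

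# A Proofs

We write $(a)_j=a(a-1)\cdots(a-j+1)$ and take $0^0=1$.

## A.1 Proof of Theorem 1 and Observation 1

**A polynomial representation.** Let $w$ be a record with $|S(w)|\le\ell$ and retained updates $x_S$. By exact forgetting, $K(w\mid x)$ equals a constant $\kappa_w$ on inputs that agree with $x_S$, and is zero elsewhere.

For $y\in\mathcal X^\ell$, let $g_w(y)$ be $\kappa_w$ times the probability that a uniformly random reordering of $y$ begins with $x_S$. For every population $\nu$,
$$\mathbb E_{\nu^\ell}\,g_w=\kappa_w\prod_{i\in S}\nu(x_i)=P_\nu(w).$$
Let $g=\sum_w g_w$, summing over these records. Then $g$ is symmetric and nonnegative, and
$$\mathbb E_{\nu^\ell}\,g=P_\nu(|S|\le\ell)\le1\qquad\text{for every }\nu.\tag{1}$$

**The disabled platform.** Given updates $Y_1,\dots,Y_M$, put
$$Z_w=\binom M\ell^{-1}\sum_{|I|=\ell}g_w(Y_I),\qquad Z=\sum_wZ_w.$$
Select $w$ with probability $Z_w/\max(Z,1)$ and output its outcome. With the remaining probability, output the empty bag and any model. This is feasible because $Z_w>0$ implies that the bag of $w$ occurs among the recruits.

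Each $w$ is selected with probability at most $\mathbb EZ_w=P_\mu(w)$. The imitation error is therefore at most the remaining probability, which is
$$\mathbb E(1-Z)^+\le\sqrt{\mathbb E(1-Z)^2}.\tag{2}$$

**The second moment.** Let $f=\mathbb EZ=P_\mu(|S|\le\ell)$. Let $m_j=\mathbb E[g(Y_I)g(Y_{I'})]$ for sets with $|I\cap I'|=j$. Counting overlaps gives
$$\mathbb EZ^2=\sum_{j=0}^\ell\binom\ell j(\ell)_j\frac{(M-\ell)_{\ell-j}}{(M)_\ell}\,m_j.$$
Put $a=\ell/M$ and $\sigma=1/(M(1-a)^2)$. Then
$$\frac{(M-\ell)_{\ell-j}}{(M)_\ell}\le\frac{(1-a)^{\ell-j}}{(M-\ell)^j}=(1-a)^\ell\sigma^j.\tag{3}$$

Fix $y\in\mathcal X^\ell$ and apply (1) to the population
$$\nu_y=\frac{\mu+\sigma\sum_{i=1}^\ell\delta_{y_i}}{1+\ell\sigma}.$$
Expand $\nu_y^\ell$ and discard the terms that use some index $i$ twice. Among the remaining terms, $\binom\ell j(\ell)_j$ use exactly $j$ indices. Multiplying by $g(y)$ and averaging over $y\sim\mu^\ell$ gives
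$$\sum_j\binom\ell j(\ell)_j\sigma^jm_j\le f\,(1+\ell\sigma)^\ell.\tag{4}$$

By (3) and (4),
$$\mathbb EZ^2\le f\big[(1-a)(1+\ell\sigma)\big]^\ell=f\Big(1+\frac{a^2}{1-a}\Big)^\ell\le f\,\mathrm e^{2\ell^3/M^2}\le f+\frac{3\ell^3}{M^2}.$$
Here we used $a\le1/2$ and $2\ell^3/M^2\le1/2$. Thus $\mathbb E(1-Z)^2\le1-f+3\ell^3/M^2$, and (2) proves the bound. For the final claim, take $\ell=\lceil2k/\eta^2\rceil$ and $M=\lceil3\ell^{3/2}/\eta\rceil$, and apply Markov's inequality.

For Observation 1, take $\ell=k$. Then $\mathbb E_{\nu^k}g=1$ for every $\nu$. Homogeneous polynomials of equal degree that agree on the simplex are identical, so the symmetric function $g$ is identically $1$. With $M=k$, we get $Z=1$. ∎

## A.2 Proof of Theorem 2

Set
$$n=k^2,\quad m=n^3,\quad L=n^4,\quad\gamma=\frac1{8n},\quad h^2=\frac{10}k,\quad\beta=(1-h^2)^{k/2}\le\mathrm e^{-5}.$$

**Step 1: Random tables.** Generate a table $H\in[k]^{m\times L}$ with independent columns. Each column has type $0$ (*fair*) or type $1$ (*biased*), with equal probability.

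- A fair column has i.i.d. uniform symbols.
- A biased column first draws independent uniform signs $\sigma_1,\dots,\sigma_{k/2}$. Its symbols are then i.i.d., with $2a-1$ and $2a$ having probabilities $(1+\sigma_ah)/k$ and $(1-\sigma_ah)/k$.

Fix row indices $j\in[m]^n$. Call a pair $(S,s)$ *rainbow* if $S\subseteq[n]$ has size $k$ and the symbols $H_{j_i,s}$ for $i\in S$ are all different. Let $N_b(j)$ count the rainbow pairs whose column has type $b$. Let $\Delta(j)$ be the fraction of $k$-sets on which $j$ is injective. With $\Gamma=\frac L2(n)_k/k^k$, we have
$$\mathbb EN_b(j)=\beta^b\Delta(j)\Gamma.$$
Call the table, together with its types, *good* if
$$|N_b(j)/\Gamma-\beta^b\Delta(j)|\le\gamma\qquad\text{for all }j\text{ and }b.$$

**Lemma 1.** *The table is good with probability $1-o(1)$.*

*Proof.* By the AM–GM inequality, one column contributes at most $(n/k)^k\le2(n)_k/k^k$ pairs. So $N_b(j)/\Gamma$ is an average of $L$ independent variables in $[0,4]$. Hoeffding's inequality and a union bound give failure probability at most
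$$4m^n\mathrm e^{-L\gamma^2/8}=4\exp(3n\ln n-n^2/512)=o(1).\qquad∎$$

Put $\Gamma^*=(1+\beta+2\gamma)\Gamma$. For a good table,
$$N_0(j)+N_1(j)\le\Gamma^*\qquad\text{for every }j.\tag{5}$$
If $j$ is injective, then also
$$N_0(j)+N_1(j)\ge(1-4\gamma)\Gamma^*,\qquad N_0(j)\ge(1-\gamma)\Gamma.\tag{6}$$

**Step 2: Updates and states.** The platform does not know the table, and it must forget exactly even on inputs that mix rows of different tables. We attach labels so that pairwise checks suffice to handle these inputs.

An *entry* is a pair consisting of an index in $[m]$ and a row in $[k]^L$. We view a table as a set of $m$ entries. A set $Q$ of entries with distinct indices is *forbidden* if no good table contains it.

An update is an entry together with a label in $\{1,\dots,|Q|-1\}$ for each forbidden $Q$ containing that entry. Two updates are *compatible* if their indices differ and their labels differ for every forbidden $Q$ containing both entries.

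The entries of pairwise compatible updates lie in one good table. Otherwise they would form a forbidden set $Q$ carrying $|Q|$ different labels from a set of size $|Q|-1$.

To draw a state, generate a table conditioned on being good. Independently for each forbidden $Q$, choose a uniformly random injection
$$Q\cap H\to\{1,\dots,|Q|-1\}.$$
Such an injection exists because $Q\not\subseteq H$. The population is uniform on the resulting $m$ updates, which are pairwise compatible. A model is a column, and revenue is $1$ exactly when that column is fair.

**Step 3: The enabled platform.** On any input $x$, call $(S,s)$ *admissible* if $|S|=k$ and the updates $x_S$ are pairwise compatible and show different symbols in column $s$.

**Lemma 2.** *Every input has at most $\Gamma^*$ admissible pairs.*

*Proof.* Among inputs with the most admissible pairs, choose one with the fewest distinct updates. Let $n_z$ be the multiplicity of update $z$. The number of admissible pairs is a sum of products $\prod_{z\in U}n_z$ over sets $U$ of pairwise compatible updates.

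Suppose that two distinct updates $z,z'$ in the input are incompatible. No product involves both, so the count is affine in $(n_z,n_{z'})$. Moving their combined multiplicity to the one with the larger coefficient does not lower the count, and it removes a distinct update. This contradicts our choice.

The distinct updates are therefore pairwise compatible. Their entries lie in a good table, so (5) applies. ∎

The platform selects each admissible pair $(S,s)$ with probability $1/\Gamma^*$ and records $(S,x_S,s)$. With the remaining probability, it retains everyone and names any column. Lemma 2 shows that this rule is well defined. Admissibility depends only on $x_S$ and $s$, so forgetting is exact.

In every state, two recruits share an index with probability at most $n^2/(2m)=1/(2n)$. By (6), the fallback has probability at most $1/(2n)+4\gamma=1/n$. Hence $\mathbb E|S|\le k+1$. For large $k$, expected revenue is at least
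$$\Big(1-\frac1{2n}\Big)\frac{1-\gamma}{1+\beta+2\gamma}\ge0.99.$$

**Step 4: The disabled platform.** Let $M=\lfloor10^{-3}k^{3/2}/\sqrt{\ln k}\rfloor$. We show that $M$ recruits yield expected revenue below $0.57$.

Given the table, its types and the sampled indices, the observed labels are independent uniform injections on the observed parts of the forbidden sets. Their law depends only on the observed entries, so the platform could generate them itself. The indices are independent of the table. By Lemma 1, removing the conditioning on goodness changes probabilities by $o(1)$.

It thus suffices to consider a platform that sees $M$ rows of an unconditioned table. We give it $N\sim\mathrm{Poisson}(2M)$ rows drawn from the same column distributions. With probability $1-o(1)$, this is at least $M$ rows.

In a given column $s$, let $D_a$ be the count of symbol $2a-1$ minus the count of symbol $2a$. Put $\alpha=\operatorname{artanh}h$. The likelihood ratio $\Lambda_s$ of biased to fair satisfies
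$$\ln\Lambda_s=\frac N2\ln(1-h^2)+\sum_{a=1}^{k/2}U_a,\qquad U_a=\ln\cosh(\alpha D_a).$$
The columns are independent given $N$. Hence the posterior probability that column $s$ is fair is $1/(1+\Lambda_s)$.

The first term is common to all columns. It equals $-Mh^2+o(1)$ with probability $1-o(1)$, because $Mh^4\to0$ and $\sqrt M\,h^2\to0$.

In a fair column, the $D_a$ are independent differences of Poisson variables. With $\lambda=4M/k\ge1$, they satisfy $\mathbb ED_a^2=\lambda$ and $\mathbb ED_a^4=3\lambda^2+\lambda\le4\lambda^2$. Put
$$v=\frac{k\alpha^4\lambda^2}2=\frac{8\cdot10^{-4}+o(1)}{\ln k}.$$
The inequalities $z^2/2-z^4/12\le\ln\cosh z\le z^2/2$ give
$$\sum_a\mathbb EU_a\ge Mh^2-v/3,\qquad\sum_a\mathbb EU_a^2\le v.$$

Since $U_a\ge0$, we have $\mathbb E\,\mathrm e^{-tU_a}\le\exp(-t\mathbb EU_a+t^2\mathbb EU_a^2/2)$ for $t\ge0$. Chernoff's method yields
$$\Pr\Big[\sum_a(U_a-\mathbb EU_a)\le-\tfrac15\Big]\le\mathrm e^{-1/(50v)}\le k^{-24}.$$

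There are $L=k^8$ columns. So, with probability $1-o(1)$, every fair column has $\Lambda_s\ge\mathrm e^{-1/4}$. Any rule therefore names a fair column with probability at most
$$\frac1{1+\mathrm e^{-1/4}}+o(1)<0.57.$$
A sequential platform with expected revenue at least $2/3$ must exceed $M$ recruits with probability at least $0.09$. It therefore recruits at least $0.09M$ users in expectation. ∎

## A.3 Proof of Theorem 3

Restrict $\mathcal X$ to the support of $\mu$, and identify bags with vectors of counts. Write
$$\binom AT=\prod_z\binom{A_z}{T_z},\qquad T!=\prod_zT_z!,\qquad\mu^T=\prod_z\mu(z)^{T_z}.$$
Call a random bag $A$ *$\lambda$-spread* if $\mathbb E\binom AT\le\lambda^{|T|}\mu^T/T!$ for every bag $T$. Equality holds for $\mathrm{Poi}(\lambda\mu)$, the bag with independent Poisson counts of means $\lambda\mu(z)$.

**Lemma 3.** *Let $A$ be the retained bag when $\Xi\le B$, and the empty bag otherwise. Then $A$ is $\mathrm eB$-spread.*

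*Proof.* Since $|A|\le B$, it suffices to consider $T$ with $1\le j=|T|\le B$. Put $\rho=1-j/B$, and run the platform on the population $\nu=\rho\mu+T/B$. Fix a record $w$ with bag $A_w\ge T$ and $\Xi(w)\le B$.

Change the laws of the departed users from $\mu$ to $\nu$, one user at a time. By Definition 1, the change for user $i$ multiplies the probability of $w$ by at least
$$\rho+(1-\rho)(1-\xi_i)\ge\rho^{\xi_i}.$$
For the retained users, the binomial theorem and $T_z^{T_z}\ge T_z!$ give
$$\nu^{A_w}\ge\binom{A_w}T\frac{T!}{B^j\mu^T}\,\rho^{|A_w|-j}\mu^{A_w}.$$
The powers of $\rho$ combine to $\rho^{\Xi(w)-j}\ge\rho^{B-j}\ge\mathrm e^{-j}$. Hence
$$P_\nu(w)\ge P_\mu(w)\binom{A_w}T\frac{T!}{(\mathrm eB)^j\mu^T}.$$
Sum over these records and use $\sum_wP_\nu(w)\le1$. ∎

**Lemma 4.** *A bounded $\lambda$-spread bag $A$ can be coupled with $V\sim\mathrm{Poi}(4\lambda\mu)$ and a bounded bag $F$ so that $A\le V+F$, $\mathbb E|F|\le\mathbb E|A|/2$, and $F$ is $\lambda$-spread conditionally on $V$.*

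*Proof.* Take a copy $A_0$ of $A$, independent of $V$, and set $Y=A_0+V$. Let $Q$ be the law of $V$, and define
$$\omega(T)=\frac{\Pr[A=T]\,T!}{(4\lambda)^{|T|}\mu^T},\qquad Z(y)=\sum_T\binom yT\omega(T).$$
The Poisson formula gives $\Pr[A_0=T,Y=y]=Q(y)\binom yT\omega(T)$. In particular, $Y$ has law $Q\cdot Z$. Thus $\mathbb E[1/Z(Y)]\le1$, and Jensen's inequality gives $\mathbb E\log_2Z(Y)\ge0$.

Treat the items of $Y$ as distinguishable. Select a subset of them, giving each subset with bag $T$ probability $\omega(T)/Z(Y)$. Its bag is a draw from the posterior of $A_0$ given $Y$, so we may take it as $A$.

Let $F$ consist of the selected items that came from $A_0$. Then $A\le V+F$ and $F\le A_0$. Since $A_0$ is independent of $V$, the bag $F$ is $\lambda$-spread given $V$.

Split the selected subset into its parts in $A_0$ and in $V$. This gives
$$\begin{aligned}
\mathbb E\big[Z(Y)4^{|F|}\mid A_0\big]
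&=\sum_T\binom{A_0}T4^{|T|}\sum_U\frac{(4\lambda)^{|U|}\mu^U}{U!}\,\omega(T+U)\\
&=\sum_T\binom{A_0}T\frac{T!}{\lambda^{|T|}\mu^T}\,\mathbb E\binom AT\le2^{|A_0|}.
\end{aligned}$$
By Jensen's inequality, $\mathbb E\log_2Z(Y)+2\mathbb E|F|\le\mathbb E|A|$. The first term is nonnegative. ∎

Let $t=\lceil\log_2(2B/\eta)\rceil$. Apply Lemma 4 to the bag of Lemma 3. Then apply it repeatedly to the law of the current remainder, conditioned on all earlier Poisson bags. Each new Poisson bag has the same conditional law, so these bags are independent. After $t$ steps,
$$A\le V_1+\dots+V_t+F_t,\qquad\Pr[F_t\ne0]\le B2^{-t}.$$

The sum $V_1+\dots+V_t$ is the bag of the first $N$ terms of an i.i.d. $\mu$ sequence, where $N$ is an independent Poisson variable of mean $4\mathrm eBt$. Since $M$ is at least twice this mean,
$$\Pr[N>M]\le\mathrm e^{-4\mathrm eBt/3}\le2^{-t}.$$

Extend the coupling by drawing $W$ from its conditional law given $A$. Its bag lies among the first $M$ updates except with probability at most
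$$P_\mu(\Xi>B)+(B+1)2^{-t}\le P_\mu(\Xi>B)+\eta.$$
The disabled platform draws $W$ from its conditional law given those $M$ updates, and outputs its outcome whenever that is feasible. ∎

## A.4 Proof of Theorem 4

Fix one good table from Appendix A.2, and let updates be uniform on $[m]$. A bag earns revenue $1$ if its rows show all $k$ symbols in some column.

The enabled platform selects each rainbow pair with probability $1/\Gamma^*$ and otherwise retains everyone. By (5), this rule is well defined, and it forgets exactly. As in Step 3, the fallback has probability at most $1/n$, so $\mathbb E|S|\le k+1$ and expected revenue is at least $1-k^{-2}$.

Now take $M=\lfloor\frac12k\ln k\rfloor$ recruits, and fix a column with symbol frequencies $q_1,\dots,q_k$. Multinomial counts are negatively associated [16], so the probability that all of them are positive is at most the product of the individual probabilities. By convexity, this product satisfies
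$$\prod_a\big(1-(1-q_a)^M\big)\le\exp\big(-k(1-1/k)^M\big)=\exp\big(-(1-o(1))\sqrt k\big).$$

A union bound over the $k^8$ columns shows that $M$ recruits yield expected revenue $o(1)$. Expected revenue $2/3$ therefore requires at least $(2/3-o(1))M$ recruits in expectation. ∎

## A.5 Proof of Corollary 1

Under exact forgetting,
$$\Pr[i\notin S\mid X]=\sum_{w:\,i\notin S(w)}K(w\mid X)$$
does not depend on $X_i$. So, in each state, the event $\{i\in S\}$ is independent of $X_i$. Writing $\bar R$ for the mean leakage, we obtain
$$\mathrm{Pay}_E=p\bar Rk+\sum_i\mathbb E\pi_i.$$
Participation and Jensen's inequality give $\mathbb E\pi_i\ge0$. Let $i^*$ minimize $\mathbb E\pi_i$.

For a known population, take $M$ from Theorem 3 with $B=2k/\eta$ and error parameter $\eta/2$. For an unknown population, take $M$ as in the proof of Theorem 1. Its error averaged over the prior is at most $\eta$, by concavity of the square root. In both cases $M\ge k$.

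The disabled platform recruits $\min(M,n)$ users. If $n\le M$, it runs $K$ itself, and otherwise it uses the imitation. It pays a recruit with update $x$ the amount $pR(x)+\pi$, where $\pi$ is chosen as follows.

- **Known population.** Draw $\pi$ from the law of $\pi_{i^*}$ when $X_{i^*}=x$, simulating the other users. The payment is nonnegative because $t_{i^*}\ge0$. For each effort, the recruit has the payoff law that user $i^*$ would get by choosing that effort and keeping her continuation strategy. Hence the incentive and participation constraints carry over.
- **Verifiable effort.** Require the effort and set $\pi=\mathbb E\pi_{i^*}$. Participation follows from Jensen's inequality.

In both cases,
$$\mathrm{Pay}_D(\eta)\le Mp\bar R+\sum_i\mathbb E\pi_i\le\frac Mk\,\mathrm{Pay}_E,$$
which proves the upper bounds.

For the lower bounds, use Theorems 4 and 2 with $R\equiv1$ and a single costless effort level. The enabled platform offers $p$ for staying to the selected users and nothing to the others, who then unlearn. It pays at most $p(k+1)$ in expectation. A disabled platform must pay each recruit at least $p$ in expectation. For $\eta\le0.3$, it must also earn expected revenue at least $2/3$, so those theorems apply. ∎

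## A.6 Proof of Theorem 5

Let $n=q^2$. User $i$ has update $(i,Z_i)$, with $Z_i$ uniform on $\mathbb Z_q$. For each four-element set $S\subseteq[n]$, choose an independent uniform target $a_S\in\mathbb Z_q$. Call $S$ *solved* if $\sum_{i\in S}Z_i=a_S$. Revenue is $1$ if the retained users contain a solved set.

For each fixed input, the number of solved sets is binomial with mean $\Gamma=\binom n4/q$. Put $\gamma=1/(2n)$. This number lies outside $(1\pm\gamma)\Gamma$ with probability at most
$$2\mathrm e^{-\gamma^2\Gamma/3}=\mathrm e^{-\Omega(q^3)}.$$
There are only $\mathrm e^{q^2\ln q}$ inputs. We can therefore fix targets for which the number lies in this range on every input.

The enabled platform retains each solved set with probability $1/((1+\gamma)\Gamma)$ and otherwise retains everyone. It forgets exactly. The fallback has probability at most $2\gamma=1/n$, so $\mathbb E|S|\le5$ and expected revenue is at least $1-q^{-2}$.

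For a disabled platform, the $t$-th recruit completes $\binom{t-1}3$ four-element sets. Given the past, each is solved with probability $1/q$. Thus $M=\lfloor q^{1/4}\rfloor$ recruits contain a solved set with probability at most $\binom M4/q\le1/24$.

To earn expected revenue $1/2$, the platform must recruit at least $M+1$ users with probability at least $11/24$. Its expected number of recruits therefore exceeds $q^{1/4}/3$. ∎
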